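\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aff}{\mathrm{aff}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\set}{\mathcal}
\newcommand{\step}[1]{\par\vspace{0.1in}\noindent\underline{\textbf{#1}}\par\nopagebreak\vspace{0.1in}}

\begin{document}
\title{A Short Proof of Exact Recovery for Greedy Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In subspace clustering, one receives unlabeled points from a union of low-dimensional subspaces and must group them by subspace. Park, Caramanis and Sanghavi introduced a greedy method for this task and showed that, with high probability, it makes no errors in the fully random and semi-random models. We give a short and elementary proof of both of their theorems. The main obstacle is that each greedy choice depends on the earlier ones. We avoid it by showing that a good choice is available for every set of correct points that the method might have collected. The other ingredients are rotation invariance and two estimates for a single random unit vector, which we prove from scratch. The argument gives explicit constants and extends the guarantee for spectral clustering to the semi-random model. When the subspace dimension is not too small, it also removes a logarithmic factor from the affinity condition.
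\end{abstract}

\section{Introduction}

Subspace clustering asks us to split a set of points into groups, each of which lies on a low-dimensional linear subspace. Neither the groups nor the subspaces are given. A common approach first assigns to each point a few \emph{neighbors} believed to share its subspace, and then builds the groups from these neighborhoods.

\citet{park2014} proposed a greedy rule for the first stage, Nearest Subspace Neighbor (NSN). It starts from one point and repeatedly collects the point closest to the span of those already collected. For the second stage they use either spectral clustering or their own Greedy Subspace Recovery (GSR). Their two main theorems state that the resulting clustering is exact in two standard random models, even if the subspaces intersect and the number of points per subspace is only linear in its dimension.

The difficulty in the analysis is that the current span and the remaining points are dependent. The original proof follows their joint distribution by an inductive coupling, compares the selected point with an order statistic, and then estimates that statistic. It controls the points of the other subspaces through concentration of measure on the sphere and on the Stiefel manifold.

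{\bf Our contributions:} We give {\bf one short proof of both theorems} that needs none of these tools (see Table~\ref{tab:proofs}). Suppose that a cluster has $n$ points, of which $k$ have been collected. There are only $\exp(O(k\log(n/k)))$ possibilities for the collected set. For a fixed set, the other points are independent, and the probability that all of them are far from its span is $\exp(-\Omega(\sqrt{kn}))$. A union bound therefore covers every possible set, and it no longer matters how NSN arrived at its own.

The same proof yields {\bf somewhat stronger guarantees}. It covers spectral clustering in the semi-random model, and it allows a small constant affinity between subspaces of high enough dimension.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{l||l|l}
\hline
Task & Proof in \cite{park2014} & This paper \\
\hline
Dependence between steps & Inductive coupling, stochastic domination & Union bound over index sets \\
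Correct points & Order statistics, a chi-square bound \cite{inglot2010}, & Markov's inequality and \\
 & and the central limit theorem & one Gaussian integral \\
Incorrect points & Concentration on the sphere and & One Chernoff bound \\
 & on the Stiefel manifold & \\
Comparing the two & A minimization over steps for each model & The same threshold in both models \\
GSR & Ruling out false candidate subspaces & Every candidate is a true subspace \\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. Both use the oracle algorithm of \cite{park2014} and its rotation invariance.}
\label{tab:proofs}
\end{table}

\subsection{Related work}

The algorithms studied here, and Theorems~\ref{thm:fully} and~\ref{thm:semi} apart from the values of the constants, are due to \citet{park2014}. Theirs is the only earlier proof of these theorems that we know. We keep their plan of comparing correct with incorrect points at each step. We also keep their oracle algorithm and their observation that its subspaces are uniformly distributed, although we use these only for the incorrect points. \citet{tropp2007} had analyzed Orthogonal Matching Pursuit through a similar oracle. Rotation invariance is used in a similar way by \citet{soltanolkotabi2012} for sparse subspace clustering, and by \citet{tschannen2018} for its matching pursuit variants.

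Our union bound is the sample compression argument of \citet{littlestone1986}; see also \citet{floyd1995}. They use it to show that a hypothesis determined by a few sample points generalizes. What we add is the observation that, applied to the spans built by NSN, it is accurate enough to give the theorems of \cite{park2014} in full. Bounds that hold for all subsets of the data have been used elsewhere in subspace clustering. \citet{liu2026} prove such bounds for covariance matrices and apply them to the $K$-subspaces objective. Exact clustering at constant affinity is known for the $K$-subspaces algorithm with a spectral initialization, under the assumptions of \citet{wang2022}.

\subsection{Notation}

We follow the notation of \cite{park2014}. The data are unit vectors $y_1,\ldots,y_N\in\mathbb{R}^p$. The true subspaces $\set{D}_1,\ldots,\set{D}_L$ have dimension $d<p$, and the columns of $D_l\in\mathbb{R}^{p\times d}$ are an orthonormal basis of $\set{D}_l$. The point $y_j$ has label $w_j$ and lies on $\set{D}_{w_j}$. Each cluster $\set{C}_l=\{j:w_j=l\}$ has $n$ elements, so $N=nL$. We call $y_j$ \emph{correct} for $y_i$ if $w_j=w_i$, and \emph{incorrect} otherwise. We write $[m]=\{1,\ldots,m\}$, $\proj_{\set{V}}$ for the orthogonal projection onto $\set{V}$, and $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. Logarithms are natural.

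\section{Algorithms}

We recall the two algorithms of \cite{park2014}. Both first use NSN to compute a neighborhood matrix $W\in\{0,1\}^{N\times N}$.
\begin{itemize}
\item NSN+GSR passes $W$ to GSR.
\item NSN+Spectral represents each point by its entries in the $L$ leading eigenvectors of $W+W^\top$ (with or without degree normalization), and clusters these representatives.
\end{itemize}

\subsection{Nearest Subspace Neighbor (NSN)}

NSN has two integer parameters, $K$ and $k_{\max}$. For each $i\in[N]$, it starts with $\set{I}_i=\{i\}$ and does the following for $k=1,\ldots,K$.
\begin{enumerate}
\item If $k\le k_{\max}$, set $\set{U}=\spn\{y_j:j\in\set{I}_i\}$. Otherwise leave $\set{U}$ unchanged.
\item Add to $\set{I}_i$ the index $j\notin\set{I}_i$ that maximizes $\|\proj_{\set{U}}y_j\|_2$. Ties go to the smallest index.
\end{enumerate}
After step $K$, it sets $W_{ij}=1$ if $j\in\set{I}_i$ or $y_j\in\set{U}$, and $W_{ij}=0$ otherwise. The points $y_j$ with $W_{ij}=1$ are the neighbors of $y_i$.

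\subsection{Greedy Subspace Recovery (GSR)}

GSR has a tolerance $\epsilon$. For each $i$ it forms a candidate $\set{W}_i$, the $d$-dimensional principal subspace of the neighbors of $y_i$. Say that $\set{W}_i$ \emph{covers} $y_j$ if $\|\proj_{\set{W}_i}y_j\|_2\ge1-\epsilon$. Among the candidates of the points not yet removed, GSR outputs one that covers the most data points, and removes the points it covers. It repeats this until no point remains. Each point is then labeled by the nearest output subspace.

\section{Theoretical results}

We leave aside the trivial cases $L=1$ and $d=1$. We assume $n\ge d$, which is implicit in \cite{park2014} since fewer points cannot span a subspace. Throughout, $\delta\in(0,1)$. The hypothesis of \cite{park2014} that $n$ is polynomial in $d$ is written as $n\le d^\gamma$, with $\gamma\ge1$ fixed.

\subsection{Statistical models}

In the \emph{semi-random model} the subspaces are fixed and arbitrary. In the \emph{fully random model} they are independent and uniformly distributed. In both, $y_j=D_{w_j}x_j$, where the $x_j$ are uniform on the unit sphere $\mathbb{S}^{d-1}$ and independent of each other and of the subspaces. The closeness of the subspaces is measured by the maximum affinity
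\[
\max\aff=\max_{l\ne l'}\frac{\|D_l^\top D_{l'}\|_F}{\sqrt d}.
\]
Almost surely, any $d$ points of one cluster are linearly independent. We use this without further comment.

\subsection{Main theorems}

All the results assume the sampling condition of \cite{park2014},
\begin{align}\label{eqn:sampling}
\frac nd>C_1\left(\log\frac{ne}{d\delta}\right)^2,\qquad\text{where we take } C_1=1024 .
\end{align}
The first two statements are Theorems 3.1 and 3.2 of that paper. We have not optimized the constants.

\begin{theorem}\label{thm:fully}
In the fully random model, let $n\le d^\gamma$ and $C_2=1/(180\gamma)$. Assume \eqref{eqn:sampling} and
\[
\frac dp<\frac{C_2\log n}{\log(ndL\delta^{-1})}.
\]
Run NSN with $K=k_{\max}=d$. With probability at least $1-\frac{3L\delta}{1-\delta}$, both NSN+GSR (for every $\epsilon\in[0,\frac23]$) and NSN+Spectral return the true clusters.
\end{theorem}

\begin{theorem}\label{thm:semi}
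In the semi-random model, let $n\le d^\gamma$ and $C_2=1/(3600\gamma^2)$. Assume \eqref{eqn:sampling} and
\[
\max\aff<\sqrt{\frac{C_2\log n}{\log(dL\delta^{-1})\cdot\log(ndL\delta^{-1})}}.
\]
Run NSN with $K=d-1$ and $k_{\max}=\lceil2\log d\rceil$. With probability at least $1-\frac{3L\delta}{1-\delta}$, NSN+GSR (for every $\epsilon\in[0,\frac23]$) returns the true clusters.
\end{theorem}

For large $d$ the constants need not depend on $\gamma$; see Remark~\ref{rem:absolute}. Both theorems are cases of one statement, in which the model enters through a single number $\kappa$. Put $a=\max\aff$ and
\[
\Lambda=\log\frac{ndL}{\delta},\qquad
h=\min\left\{d,\tfrac12\log n\right\},\qquad
\kappa=\begin{cases}
d/p & \text{(fully random)},\\
2a^2+8\Lambda\min\{a^2,1/d\} & \text{(semi-random)}.
\end{cases}
\]

\begin{theorem}\label{thm:general}
In either model, assume \eqref{eqn:sampling} and
\begin{align}\label{eqn:separation}
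\kappa<\frac{h}{90\Lambda}.
\end{align}
Run NSN with $K\in\{d-1,d\}$ and $\log d\le k_{\max}\le d$. With probability at least $1-\frac{3L\delta}{1-\delta}$, all neighbors of all points are correct, and NSN+GSR returns the true subspaces and clusters for every $\epsilon\in[0,\frac23]$. If $K=k_{\max}=d$, then on the same event NSN+Spectral returns the true clusters.
\end{theorem}

Theorem~\ref{thm:general} goes beyond Theorem~\ref{thm:semi} in the semi-random model. It includes NSN+Spectral, and it permits a larger affinity. Indeed $\kappa\le2a^2+8\Lambda/d$, so \eqref{eqn:separation} holds whenever
\[
\max\aff<\sqrt{\frac{\log n}{720\Lambda}}\qquad\text{and}\qquad d\ge\frac{2880\Lambda^2}{\log n}.
\]
The factor $\log(dL\delta^{-1})$ is absent from this bound. If $n$, $L$ and $1/\delta$ are polynomial in $d$ and $d$ is large, a small constant affinity suffices.

The proof also fills a gap in the spectral part of Theorem~\ref{thm:fully}. In \cite[Appendix B.1, Step 1-2]{park2014}, that part is deduced from a bound for one starting point by replacing $\delta$ with $\delta/n$. After this replacement, \eqref{eqn:sampling} forces $n/d$ to be at least of order $\log^2n$, whereas the theorem allows $n/d$ to be constant. Our union bound treats all starting points together and has no such loss.

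\appendix

\section{Proofs}

\subsection{Proof outline}

To a subspace of dimension $r\in[d]$ we attach the threshold
\[
\tau_r=\frac{\max\{r,h\}}{9d}.
\]
Step 1 shows that, whichever correct points have been collected, another correct point has squared projection at least $\tau_r$ on the current subspace. Step 2 shows that incorrect points stay below $\tau_r$. Hence NSN never makes a mistake, and exact clustering follows directly.

\subsection{Preliminary lemma}

We need only the following estimates of a standard kind. They are proved in Section~\ref{sec:lemmaproof}.

\begin{lemma}\label{lem:sphere}
Let $x$ be uniform on $\mathbb{S}^{d-1}$.
\begin{enumerate}
\item[a.] For every matrix $A$ with $d$ columns and every $t>0$,
\[
\Pr\left\{\|Ax\|_2^2>\frac{2\|A\|_F^2+4t\|A\|_2^2}{d}\right\}\le e^{-t}.
\]
In particular, if $\dim\set{V}=r$, then $\Pr\{\|\proj_{\set{V}}x\|_2^2>(2r+4t)/d\}\le e^{-t}$.
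\item[b.] Let $\dim\set{V}=r\ge1$ and $0<u\le d$. The probability that $\|\proj_{\set{V}}x\|_2^2\ge u/(9d)$ is at least $\frac18e^{-u/4}$. If $u\le r$, it is at least $\frac18$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:general}}

\step{Step 1: Some correct point reaches the threshold}

Fix $l\in[L]$ and $k\in[d]$, and put $r=\min\{k,k_{\max}\}$. Consider index sets $\set{J}\subseteq\set{I}\subseteq\set{C}_l$ with $|\set{I}|=k$ and $|\set{J}|=r$, and let $\set{V}=\spn\{y_j:j\in\set{J}\}$. Call the pair $(\set{I},\set{J})$ \emph{bad} if
\[
\|\proj_{\set{V}}y_j\|_2^2<\tau_r\qquad\text{for all } j\in\set{C}_l\setminus\set{I}.
\]

Fix a pair, and condition on $\set{D}_l$ and on the points indexed by $\set{I}$. The other $n-k$ points of the cluster are independent and uniform on the unit sphere of $\set{D}_l$. Each of them reaches the threshold with probability at least $\frac18\sqrt{k/n}$, by Lemma~\ref{lem:sphere}b with $u=\max\{r,h\}$. This is immediate if $r\ge h$. If $r<h$, then $k_{\max}\ge\log d$ gives $\log k\le r<\frac12\log n$, and so $\sqrt{k/n}\le n^{-1/4}\le e^{-h/4}$.

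By \eqref{eqn:sampling} and $n\ge d$ we have $n/d>1024$, so $n-k\ge n/2$. The pair is therefore bad with probability at most
\[
\left(1-\tfrac18\sqrt{k/n}\right)^{n/2}\le e^{-\sqrt{kn}/16}.
\]
The function $z\mapsto\sqrt z/\log(ez/\delta)$ is increasing for $z\ge e$, and exceeds $32$ at $z=n/d$ by \eqref{eqn:sampling}. Hence $\sqrt{n/k}\ge32\log\frac{en}{k\delta}\ge16\log\frac{2en}{k\delta}$. There are at most $2^k\binom nk\le(2en/k)^k$ pairs, so one of them is bad with probability at most
\[
\left(\frac{2en}{k}\right)^ke^{-\sqrt{kn}/16}\le\left(\frac{2en}{k}\right)^k\left(\frac{k\delta}{2en}\right)^k=\delta^k .
\]
Summing over $k$ and $l$, we find that with probability at least $1-\frac{L\delta}{1-\delta}$ there is no bad pair.

\step{Step 2: No incorrect point reaches the threshold}

As in \cite{park2014}, the \emph{oracle} for $y_i$ is NSN started at $y_i$ and run on the cluster $\set{C}_{w_i}$ alone. Let $\set{V}_{i,k}$ be its subspace at step $k\in[K]$, and put $\set{V}_{i,0}=\set{D}_{w_i}$. Fix one of these subspaces $\set{V}=\set{V}_{i,k}$, let $r$ be its dimension, and fix $j$ with $w_j\ne w_i$. Then $\set{V}$ is independent of $y_j$. We claim that
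\begin{align}\label{eqn:incorrect}
\|\proj_{\set{V}}y_j\|_2^2\le\kappa\cdot\frac{2r+8\Lambda}{d}
\end{align}
except with probability $2e^{-2\Lambda}$. We apply Lemma~\ref{lem:sphere}a with $t=2\Lambda$ throughout.

In the fully random model, $y_j$ is uniform on $\mathbb{S}^{p-1}$, and \eqref{eqn:incorrect} is Lemma~\ref{lem:sphere}a in dimension $p$.

In the semi-random model, let $v=\proj_{\set{D}_{w_i}}y_j$. Then $\|v\|_2=\|Ax_j\|_2$ for $A=D_{w_i}^\top D_{w_j}$, where $\|A\|_F^2\le da^2$ and $\|A\|_2^2\le\min\{da^2,1\}$. By the lemma, $\|v\|_2^2\le\kappa$ except with probability $e^{-2\Lambda}$. Now apply an orthogonal transformation $Q$ of $\set{D}_{w_i}$ to all points of the cluster $\set{C}_{w_i}$. This changes neither their joint law nor the indices selected by the oracle, and it replaces $\set{V}$ by $Q\set{V}$. Taking $Q$ uniformly random and independent of the data, we see that $\|\proj_{\set{V}}y_j\|_2=\|\proj_{\set{V}}v\|_2$ has the same law, given $v$, as $\|\proj_{Q\set{V}}v\|_2=\|\proj_{\set{V}}Q^{-1}v\|_2$. Given $v$ and $\set{V}$, the vector $Q^{-1}v$ is uniform on the sphere of radius $\|v\|_2$ in $\set{D}_{w_i}$. A second use of the lemma gives $\|\proj_{\set{V}}y_j\|_2^2\le\|v\|_2^2(2r+8\Lambda)/d$ except with probability $e^{-2\Lambda}$. This proves the claim.

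Since $h\le\Lambda$, we have $2r+8\Lambda\le10(\Lambda/h)\max\{r,h\}$. By \eqref{eqn:separation}, the right side of \eqref{eqn:incorrect} is thus smaller than $\tau_r$. There are at most $N^2(d+1)\le(Nd)^2$ triples $(i,j,k)$, and $e^{-2\Lambda}=\delta^2/(Nd)^2$. So with probability at least $1-2\delta^2$,
\begin{align}\label{eqn:below}
\|\proj_{\set{V}_{i,k}}y_j\|_2^2<\tau_{\dim\set{V}_{i,k}}\qquad\text{whenever } w_j\ne w_i \text{ and } 0\le k\le K .
\end{align}

\step{Final Step: Exact clustering}

Suppose that there is no bad pair and that \eqref{eqn:below} holds. This fails with probability at most $\frac{L\delta}{1-\delta}+2\delta^2\le\frac{3L\delta}{1-\delta}$.

Fix $i$, and suppose that NSN and the oracle agree before step $k$. Then $\set{I}_i$ consists of $k$ indices of $\set{C}_{w_i}$, and $\set{U}=\set{V}_{i,k}$ is spanned by $r=\min\{k,k_{\max}\}$ of the collected points. As no pair is bad, some uncollected correct point has squared projection at least $\tau_r$. By \eqref{eqn:below}, no incorrect point does. So NSN selects a correct point, the same one as the oracle. By induction the two agree at all steps.

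The case $k=0$ of \eqref{eqn:below}, with $\tau_d=1/9$, reads
\begin{align}\label{eqn:third}
\|\proj_{\set{D}_l}y_j\|_2<\tfrac13\qquad\text{whenever } w_j\ne l .
\end{align}
In particular the final subspace $\set{U}\subseteq\set{D}_{w_i}$ contains no incorrect point, so all neighbors of $y_i$ are correct. There are at least $K+1\ge d$ of them, counting $y_i$, and hence $\set{W}_i=\set{D}_{w_i}$ for every $i$. By \eqref{eqn:third}, this candidate covers exactly the cluster $\set{C}_{w_i}$ when $0\le\epsilon\le\frac23$. Each round of GSR therefore outputs a new true subspace and removes its cluster, and the final labels are the true ones up to a permutation.

If $K=k_{\max}=d$, the final $\set{U}$ equals $\set{D}_{w_i}$, so $W_{ij}=1$ exactly when $w_i=w_j$. All degrees of $W+W^\top$ are then equal, and its leading $L$-dimensional eigenspace is spanned by the indicators of the clusters. Two points have the same spectral representative if and only if they have the same label, so NSN+Spectral is exact. \qed

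\subsection{Proof of Theorems \ref{thm:fully} and \ref{thm:semi}}

Both choices of $K$ and $k_{\max}$ are allowed in Theorem~\ref{thm:general}, as $2\log d\le d$. It remains to check \eqref{eqn:separation}. Put $\Lambda_0=\log(dL/\delta)>1$, so that $\Lambda=\Lambda_0+\log n$. From $n\le d^\gamma$ we get
\begin{align}\label{eqn:poly}
\log n\le2\gamma h,\qquad\Lambda\le2\gamma\Lambda_0 .
\end{align}
Under the hypotheses of Theorem~\ref{thm:fully},
\[
\kappa=\frac dp<\frac{\log n}{180\gamma\Lambda}\le\frac h{90\Lambda}.
\]
Under those of Theorem~\ref{thm:semi},
\[
\kappa\le10\Lambda a^2<\frac{\log n}{360\gamma^2\Lambda_0}\le\frac h{90\Lambda}.
\]
Theorem~\ref{thm:general} now gives both results. \qed

\begin{remark}\label{rem:absolute}
If $d\ge7200\log n$, one may take $C_2=1/180$ in Theorem~\ref{thm:fully} and $C_2=1/3600$ in Theorem~\ref{thm:semi}, whatever the value of $\gamma$. In this case $h=\frac12\log n$, so the first inequality of \eqref{eqn:poly} holds with $\gamma=1$, which is all that Theorem~\ref{thm:fully} uses. The second also holds with $\gamma=1$ unless $\Lambda_0<\log n$. But then $\Lambda\le2\log n$, and since the affinity condition implies $a^2<1/3600$, we have $\kappa<\frac1{1800}+\frac{16\log n}{d}\le\frac1{360}\le\frac h{90\Lambda}$.
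\end{remark}

\subsection{Proof of Lemma \ref{lem:sphere}}\label{sec:lemmaproof}

Write $x=g/\|g\|_2$ with $g\sim\mathcal{N}(0,I_d)$. Then $x$ is independent of $\|g\|_2$, and $E\|g\|_2^2=d$.

\emph{Part a.} We reduce to the usual Chernoff bound for a Gaussian quadratic form (compare \cite{hsu2012}). The case $A=0$ is trivial, so we may scale $A$ to have $\|A\|_2=1$. Let $\sigma_i\le1$ be its singular values. Jensen's inequality, applied conditionally on $x$, gives
\[
E\,e^{d\|Ax\|_2^2/4}\le E\,e^{\|Ag\|_2^2/4}=\prod_i\left(1-\sigma_i^2/2\right)^{-1/2}\le e^{\|A\|_F^2/2},
\]
where we used $1-s\ge e^{-2s}$ for $0\le s\le\frac12$. By Markov's inequality, $\Pr\{d\|Ax\|_2^2/4>\|A\|_F^2/2+t\}\le e^{-t}$.

\emph{Part b.} We may assume that $\set{V}$ is spanned by the first $r$ coordinate vectors. Then $\|\proj_{\set{V}}x\|_2^2=X/(X+Y)$, where $X=\sum_{i\le r}g_i^2$ and $Y=\sum_{i>r}g_i^2$ are independent. If $X\ge u/4$ and $Y\le2d$, this ratio is at least $u/(u+8d)\ge u/(9d)$. Markov's inequality gives $\Pr\{Y\le2d\}\ge\frac12$, so the probability in question is at least $\frac12\Pr\{X\ge u/4\}$.

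Put $b=\sqrt u/2$. Since $(b+s)^2/2\le b^2+s^2$,
\[
\Pr\{X\ge u/4\}\ge\Pr\{|g_1|\ge b\}=\sqrt{\frac2\pi}\int_0^\infty e^{-(b+s)^2/2}\,ds\ge\frac{e^{-u/4}}{\sqrt2},
\]
which gives the first bound. If $u\le r$, then
\[
\Pr\{X<u/4\}\le e^{r/4}\,E\,e^{-X}=\left(\frac{e^{1/4}}{\sqrt3}\right)^r\le\frac34,
\]
which gives the second. \qed

\end{document}
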